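\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Linearized ADMM without Smoothness:\\
Convergence to KKT Points and Finite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linearized alternating direction method of multipliers (ADMM) treats one
part of a nonconvex objective by a proximal step and the rest by its gradient.
Liu, Shen and Gu proved convergence when this gradient is Lipschitz continuous.
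We remove differentiability altogether. For a single-loop linearized ADMM with
sampled and averaged gradients, we prove that almost surely the augmented
Lagrangian converges, the primal and dual residues vanish, and every cluster
point is a KKT point. The linearized part may be any Lipschitz function plus any
function with Lipschitz gradient, and the proximal part need only be lower
semicontinuous. No weak convexity, tameness or Sard condition is assumed, and
the subdifferential of the proximal part is not convexified. For semialgebraic
data and one explicit parameter schedule, bounded runs have finite length and
converge to a single KKT point. With an adaptive schedule, the parameters stay
bounded on smooth problems and the usual rate is retained.
\end{abstract}

\section{Introduction}

Many models in signal processing and machine learning combine a loss, a
structural penalty and a linear relation between their arguments. Linearized
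ADMM suits such models because an iteration needs only a gradient of the loss, a
proximal step for the penalty, and linear algebra.

Its nonconvex theory allows an almost arbitrary penalty but asks for a smooth
loss. The multiplier update increases the augmented Lagrangian, and the standard
proof bounds this increase by a difference of consecutive gradients. The bound
fails for capped absolute losses, amplitude-based phase retrieval and ReLU
networks. These losses are not weakly convex either, and the last has no
tractable proximal map. This paper gives a convergence theory that covers them.

\subsection{Main problems}

We consider the problem of Liu, Shen and Gu \cite{LSG},
\begin{equation}\label{prob}
\mbox{minimize}\quad g(x,y)+f(x)+h(y)\qquad
\mbox{subject to}\quad Ax+By=0,
\end{equation}
with $x\in\R^p$ and $y\in\R^q$, and its multi-block form, in which
$f(x)=\sum_i f_i(x_i)$.

\begin{asp}\label{asp}
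Write $w(x,y)=g(x,y)+h(y)$.
\begin{enumerate}
\item The function $w$ is locally Lipschitz, and there are $L,G\ge0$ such that
\begin{equation}\label{LG}
\|\nabla w(z)-\nabla w(z')\|\le L\|z-z'\|+G
\end{equation}
whenever $w$ is differentiable at $z$ and $z'$.
\item The function $f$ is proper and lower semicontinuous, and the objective is
bounded below on the feasible set.
\item $\im(A)\subset\im(B)$.
\end{enumerate}
\end{asp}

Condition \eqref{LG} holds for the sum of any Lipschitz function and any
function with Lipschitz gradient. It only restricts growth at infinity, and it
is unnecessary for bounded runs (Corollary~\ref{cor:local}). The main theorem of
\cite{LSG} concerns the case $G=0$, and also requires coercivity in $y$ and full
column rank of $B$.

\subsection{Related Works}

The analyses of nonconvex ADMM in \cite{HLR,WYZ,LSG} use a block with Lipschitz
gradient. In that setting, the rank condition was relaxed in \cite{GMM}, and
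convergence of the whole sequence under the Kurdyka--\L ojasiewicz (KL) property
was proved in \cite{BN,Yas}.

Several methods allow nonsmooth terms in every block. Sun and Sun \cite{SS} find
approximate stationary points, given a proximal map for each such term and a
smooth coupling. Yuan \cite{Yuan} requires the nonsmooth term of the last block
to be convex and Lipschitz. The closest ADMM result that we know is due to Lin,
Yang, Chen and Ma \cite{LYCM}. They prove that cluster points are KKT points,
and that the whole sequence converges under the KL property. They assume a
weakly convex Lipschitz term, treated by its proximal map, a uniformly
prox-regular constraint set, and subtransversality at KKT points. We need none
of these conditions. In exchange, their parameters are fixed and they obtain a
rate. See also \cite{AS} for splitting methods beyond weak convexity.

For subgradient methods, Davis, Drusvyatskiy, Kakade and Lee \cite{DDKL} prove
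criticality of cluster points, in the Clarke sense, under a chain rule and a
Sard condition. Both hold for tame functions. Ruszczy\'nski \cite{Rus} analyzes
gradient averaging under related hypotheses. For general Lipschitz functions
the subgradient method can fail \cite{DD}. Lai and Song \cite{LS} prove that
bounded subgradient sequences with steps of order $1/k$ converge for
unconstrained locally Lipschitz functions that are semialgebraic or, more
generally, definable in a polynomially bounded structure.

Another line of work computes Goldstein stationary points of Lipschitz functions
\cite{ZLJSJ,CMO,ZC}, with recent composite, constrained and anytime versions
\cite{LTY,BK,Any}. We take from \cite{ZLJSJ,CMO,ZC} the idea of evaluating the
gradient at a random point along the step and combining it with momentum. A
growing penalty with a shortened dual step appears in \cite{Yuan}, and our
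adaptive schedule is modeled on AdaGrad \cite{DHS}. The finite length proof
adapts the curve argument of \cite{Kur,BDLS} and the summation argument of
\cite{ABS}.

\subsection{Contribution}

\begin{itemize}
\item \textbf{No smoothness:} Theorem~\ref{thm1} gives the conclusions of
\cite[Theorem~1]{LSG} under Assumption~\ref{asp}, almost surely. The algorithm
is modified, which is unavoidable (Section~\ref{sec:why}).
\item \textbf{Exact KKT points without tameness:} Theorem~\ref{thm2} covers
every cluster point. It needs no chain rule, Sard condition or regularity, and
it takes no convex hull of subgradients of $f$.
\item \textbf{Convergence of the whole sequence:} Theorem~\ref{thm3} gives
finite length for semialgebraic problems in which $f$, $g$ and $h$ may all be
nonsmooth and not weakly convex. The function $f$ may be discontinuous and take
the value $+\infty$.
\end{itemize}
To our knowledge, the last two guarantees are new for a single-loop method even
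for the minimization of $f(x)+h(x)$.

\subsection{Outline}

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:main} states the
algorithm and the results, Section~\ref{sec:disc} discusses them, and
Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

Norms are Euclidean and $B^+$ is the pseudoinverse of $B$. The regular
subdifferential $\partial f(x)$ consists of all $a$ such that
$f(x')\ge f(x)+\ip{a}{x'-x}+o(\|x'-x\|)$. We write $\bar\partial f(x)$ for the
set of limits of $a_j\in\partial f(x_j)$ with $x_j\to x$.

\subsection{Definition}

\begin{defi}[Goldstein and Clarke subdifferentials]
For locally Lipschitz $w$ and $\delta>0$, let $\partial_\delta w(z)$ be the
closed convex hull of the gradients of $w$ at its points of differentiability
within distance $\delta$ of $z$. The Clarke subdifferential is
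$\partial^\circ w(z)=\bigcap_{\delta>0}\partial_\delta w(z)$. It is also the
convex hull of the limits of gradients at points tending to $z$.
\end{defi}

\begin{defi}[KKT point]
A feasible point $(x,y)$ with $f(x)<\infty$ is a KKT point of \eqref{prob} if,
for some $\lambda$,
\[
0\in\bar\partial f(x)\times\{0\}+\partial^\circ w(x,y)+(A\T\lambda,B\T\lambda).
\]
\end{defi}

\begin{rem}
If $f$ is continuous on its domain, or is the $\ell_0$ penalty, then
$\bar\partial f$ is the usual limiting subdifferential on that domain. For the
indicator function of a closed set it is the limiting normal cone.
\end{rem}

\section{Linearized ADMM: two-block and multi-block}\label{sec:main}

\subsection{Two-block updating rules}

We first absorb the coupling term. Introduce a copy $x'$ of $x$ and replace
$y$, $h$, $A$, $B$ by
\[
(x',y),\qquad w(x',y),\qquad
\begin{bmatrix}I\\A\end{bmatrix},\qquad
\begin{bmatrix}-I&0\\0&B\end{bmatrix}.
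\]
This preserves Assumption~\ref{asp}. Eliminating the multiplier of $x=x'$ shows
that it also preserves KKT points. \emph{From now on we therefore take $g=0$ and
$w=h$.} The augmented Lagrangian is
\[
L_\beta(x,y,\gamma)=f(x)+h(y)+\ip{\gamma}{Ax+By}+\tfrac\beta2\|Ax+By\|^2.
\]

In Algorithm~\ref{alg}, all parameters derive from the proximal weight $s_k$ and
the index $k$. We use the abbreviations
\[
z^k=(x^k,y^k),\qquad u^k=x^k-x^{k-1},\qquad v^k=y^k-y^{k-1},\qquad
r^k=Ax^k+By^k.
\]

\begin{algorithm}[ht]
\caption{Linearized ADMM with sampled and averaged gradients}\label{alg}
\begin{algorithmic}
\STATE Choose $x^0,y^0,\gamma^0$, $s_1\ge1$, and $m^0=\nabla h(\xi^0)$ at any
point $\xi^0$ of differentiability.
\FOR{$k=1,2,\dots$}
\STATE $\beta_k=s_k^{2/3}$, \quad $\alpha_k=s_k^{-1/4}$, \quad $\nu_k=k^{-2}$
\STATE $x^k\in\argmin_x\ f(x)+\ip{\gamma^{k-1}+\beta_kr^{k-1}}{Ax}
+\frac{s_k}2\|x-x^{k-1}\|^2$
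\STATE $y^k=\argmin_y\ \ip{m^{k-1}+B\T\gamma^{k-1}}{y}
+\frac{\beta_k}2\|Ax^k+By\|^2+\frac{s_k}2\|y-y^{k-1}\|^2$
\STATE $\gamma^k=\gamma^{k-1}+r^k$
\STATE Draw $\sigma_k$ from $[0,1]$ and $\omega_k$ from the unit ball, uniformly
and independently.
\STATE $\xi^k=y^{k-1}+\sigma_kv^k+\nu_k\omega_k$, \quad
$e^k=\nabla h(\xi^k)-m^{k-1}$, \quad $m^k=m^{k-1}+\alpha_ke^k$
\STATE Choose $s_{k+1}$ according to \eqref{clock}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weight may be updated in any way that satisfies
\begin{equation}\label{clock}
\min\{1,R_k^2\}\le s_{k+1}-s_k\le1,\qquad
R_k^2=s_k^2\|z^k-z^{k-1}\|^2+\|e^k\|^2+\beta_k^2\|r^k\|^2.
\end{equation}
We call the smallest choice the \emph{adaptive schedule} and the largest, namely
$s_{k+1}=s_k+1$, the \emph{linear schedule}.

By Rademacher's theorem, $\nabla h(\xi^k)$ exists almost surely. We assume that
$x^k$ and $s_k$ are selected as measurable functions of the past, and that the
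$x$-subproblems have solutions. The latter holds for every $s_1\ge1$ if $f$ is
bounded below. It always holds for $s_1>L\|B^+A\|^2$, since
$f(x)+h(-B^+Ax)$ is bounded below and $h(y)\le\frac L2\|y\|^2+O(1+\|y\|)$ by
Lemma~\ref{lem:psi}(c). Apart from this, neither $L$ nor $G$ has to be known.

\subsection{Convergence analysis}

Let $\hat y^k=y^k-B^+r^k$. Since $r^k\in\im(B)$, the point $(x^k,\hat y^k)$ is
feasible. Denote its objective value by $F_k=f(x^k)+h(\hat y^k)$. The algorithm
does not compute these quantities.

\begin{thm}\label{thm1}
Under Assumption~\ref{asp}, for any initialization and any schedule satisfying
\eqref{clock}, almost surely
\[
\sum_{k\ge1}\Big(s_k\|x^k-x^{k-1}\|^2+s_k\|y^k-y^{k-1}\|^2
+\|\gamma^k-\gamma^{k-1}\|^2\Big)<\infty,
\]
and $L_{\beta_k}(x^k,y^k,\gamma^k)$ and $F_k$ converge to the same finite limit
$F_\infty$. In particular, the primal and dual residues and $Ax^k+By^k$ tend to
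zero.
\end{thm}

\begin{proof}
See Appendix~\ref{pf1}. The plan is to add a kinetic energy to the Lagrangian.
Its change cancels the linearization error up to a martingale increment and
summable terms. A second correction measures how far $m^k$ and $-B\T\gamma^k$
lag behind the gradients, and pays for the dual ascent.
\end{proof}

We measure stationarity by
\[
\Res_\delta(x,y)=\inf\big\{\|a+A\T\lambda\|+\|b+B\T\lambda\|:\
a\in\partial f(x),\ b\in\partial_\delta h(y),\ \lambda\big\}.
\]

\begin{thm}\label{thm2}
In the setting of Theorem~\ref{thm1}, almost surely every cluster point of
$\{z^k\}$ is a KKT point. Moreover, whether or not $\{z^k\}$ is bounded, there
are radii $\delta_j\to0$ and indices $j=j(k)\ge k$ such that
\[
\|z^{j}-z^k\|\to0\quad\mbox{and}\quad\Res_{\delta_j}(x^j,\hat y^j)\to0
\qquad\mbox{as }k\to\infty.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{pf2}.
\end{proof}

For semialgebraic data, a bounded run has only one cluster point.

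\begin{thm}\label{thm3}
Let Assumption~\ref{asp} hold, let $f$ and $h$ be semialgebraic, and use the
linear schedule. Almost surely, if $\{z^k\}$ is bounded, then
$\sum_k\|z^k-z^{k-1}\|<\infty$ and $z^k$ converges to a KKT point.
\end{thm}

\begin{proof}
See Appendix~\ref{pf3}.
\end{proof}

By Theorem~\ref{thm1}, the run is almost surely bounded whenever the objective
has bounded sublevel sets on the feasible set. The next result recovers the
conclusion of \cite[Theorem~2]{LSG} in the smooth case, together with a rate.

\begin{cor}\label{cor:smooth}
Let Assumption~\ref{asp} hold, let $h$ have a Lipschitz gradient, and use the
adaptive schedule. Almost surely, $\{s_k\}$ is bounded and
\[
\sum_k\dist\big(0,\partial L_{\beta_k}(x^k,y^k,\gamma^k)\big)^2<\infty.
\]
Hence the least of the first $k$ distances is $o(k^{-1/2})$.
\end{cor}

\begin{cor}\label{cor:local}
Drop \eqref{LG} from Assumption~\ref{asp}, so that $h$ is merely locally
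Lipschitz. Then the conclusions of Theorems~\ref{thm1}--\ref{thm3} hold almost
surely on the event that $\{z^k\}$ is bounded.
\end{cor}

\begin{proof}
The two corollaries are proved in Appendices~\ref{pf4} and~\ref{pf5}.
\end{proof}

\subsection{Multi-block parallel linearized ADMM}

If $f(x)=\sum_if_i(x_i)$ and $Ax=\sum_iA_ix_i$, the $x$-update splits into
\[
x_i^k\in\operatorname{prox}_{f_i/s_k}
\Big(x_i^{k-1}-s_k^{-1}A_i\T(\gamma^{k-1}+\beta_kr^{k-1})\Big).
\]
As in \cite{LSG}, these steps can run in parallel. All our results apply to this
form, and the term $g$ that couples the blocks may now be nonsmooth.

\section{Discussion}\label{sec:disc}

\subsection{Why the algorithm has to change}\label{sec:why}

Take $A=B=1$, $g=0$ and $h(y)=|y|$, and let $f$ be the indicator function of
$\{0\}$. The algorithm of \cite{LSG}, with fixed parameters $\beta$ and $L_y$,
reduces to
\[
\gamma^{k+1}=\gamma^k+\beta y^{k+1}=-h'(y^k)-L_y(y^{k+1}-y^k).
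\]
With $a=2/(\beta+4L_y)$, this has the solution $y^k=(-1)^ka$,
$\gamma^k=(-1)^k\beta a/2$. So the theorem of \cite{LSG} does not extend to
nonsmooth $h$ for any choice of its parameters.

\subsection{Application}

\subsubsection{Sparse recovery with nonsmooth losses}

Let $y=Ax$, and let $h$ be the capped loss $\sum_i\min\{|y_i-b_i|,c\}$ or the
phase retrieval loss $\sum_i\big||y_i|-b_i\big|$. Let $f$ be the $\ell_0$
penalty or the indicator function of the vectors of given sparsity, restricted
to a box. Assumption~\ref{asp} holds with $L=0$, the data are semialgebraic, and
the sublevel sets are bounded. With the linear schedule, the iterates converge
almost surely to a KKT point.

\subsubsection{Compact constraint sets}

Suppose that $f$ has bounded domain and $B$ has full column rank. Then the
feasible points of finite value lie in the interior of a ball. Composing $w$
with the projection onto this ball makes it globally Lipschitz and changes no
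KKT point. Thus every locally Lipschitz $w$ is covered. An example is the
training of a ReLU network under bounded sparsity or rank constraints.

\section{Conclusion}\label{sec:conc}

With sampled and averaged gradients and growing parameters, linearized ADMM
needs no differentiable term. Its cluster points are KKT points, and bounded
semialgebraic runs with the linear schedule have finite length. The range
condition $\im(A)\subset\im(B)$ is still assumed, and we claim no rate in the
nonsmooth case.

\section{Appendix}

Below, $C$ denotes constants that depend only on $A,B,L,G,s_1$, whereas
constants in $O(\cdot)$ may depend on the sample path. Put
\[
D_k=s_k\|z^k-z^{k-1}\|^2,\qquad
\mathcal L_k=L_{\beta_k}(x^k,y^k,\gamma^k),\qquad c^k=-B\T\gamma^k.
\]
By \eqref{clock}, $1\le s_k\le s_1k$ and $0\le\beta_k-\beta_{k-1}\le1$. In
particular, $\sum_k1/s_k=\infty$ and $s_k\nu_k^2\le C\nu_k$. The optimality
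condition of the $y$-update is
\begin{equation}\label{yopt}
s_kv^k+\beta_kB\T r^k=c^{k-1}-m^{k-1}.
\end{equation}
Let $\mathcal F_k$ be generated by the samples up to iteration $k$. Then $s_k$
and $z^k$ are $\mathcal F_{k-1}$-measurable. We will also use the convexity
inequality
\begin{equation}\label{cvx}
((1-t)a+b)^2\le(1-t)a^2+b^2/t,\qquad 0<t\le1.
\end{equation}

The following function replaces the distance from $c$ to $\nabla h(y)$:
\[
\psi(c,y)=\sup_\xi\big\{\|c-\nabla h(\xi)\|-L\|\xi-y\|\big\},
\]
where $\xi$ ranges over the points of differentiability.

\begin{lemma}\label{lem:psi}
The function $\psi$ is finite, convex and $1$-Lipschitz in $c$, and
$L$-Lipschitz in $y$. Moreover,
\begin{enumerate}
\item[(a)] $\psi(\nabla h(\xi),y)\le G+L\|\xi-y\|$;
\item[(b)] $\|c-c'\|\le\psi(c,y)+\psi(c',y)$;
\item[(c)] $|h(y+v)-h(y)-\ip cv|\le\psi(c,y)\|v\|+\frac L2\|v\|^2$.
\end{enumerate}
\end{lemma}

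\begin{proof}
Part (a) follows from \eqref{LG} and the triangle inequality. Convexity and the
Lipschitz bounds pass to suprema, and with (a) they give finiteness. For (b),
let $\xi\to y$ in $\|c-c'\|\le\psi(c,y)+\psi(c',y)+2L\|\xi-y\|$. By the theorems
of Rademacher and Fubini, almost every $\omega$ satisfies
\begin{equation}\label{ftc}
h(y+\omega+v)-h(y+\omega)=\int_0^1\ip{\nabla h(y+\omega+tv)}{v}\,dt.
\end{equation}
Insert $\|\nabla h(\xi)-c\|\le\psi(c,y)+L\|\xi-y\|$ and let $\omega\to0$ to
obtain (c).
\end{proof}

\begin{lemma}\label{lem:noise}
Let $N_k=h(y^k)-h(y^{k-1})-\ip{\nabla h(\xi^k)}{v^k}$. There are martingale
differences $\mu_k$ such that
\[
|\mu_k|\le C\min\{1,\|v^k\|\},\qquad N_k\le\mu_k+C\nu_k+C\|v^k\|^2.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:psi}(a) and (c) give $|N_k|\le C(\|v^k\|+\|v^k\|^2)$. Let
$h_k(y)=\E h(y+\nu_k\omega_k)$. Apply (c) with $c$ equal to a gradient at a
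point within distance $1$ of $y$. Since $\E\omega_k=0$, this gives
$|h_k(y)-h(y)|\le C\nu_k$ for all $y$. By \eqref{ftc},
\[
\E[\ip{\nabla h(\xi^k)}{v^k}\mid\mathcal F_{k-1}]=h_k(y^k)-h_k(y^{k-1}),
\]
so $|\E[N_k\mid\mathcal F_{k-1}]|\le C\nu_k$. Take
$\mu_k=N_k-\E[N_k\mid\mathcal F_{k-1}]$ if $\|v^k\|\le1$, and $\mu_k=0$
otherwise.
\end{proof}

Define the lag $\tau_k=2\tau_k'+\tau_k''$, where
$\tau_k'=(\psi(m^k,y^k)-G)_+$ and $\tau_k''=(\psi(c^k,y^k)-G)_+$.

\begin{lemma}\label{lem:lag}
For $k\ge1$,
\begin{align}
\tau_k^2&\le\Big(1-\frac1{2\beta_k}\Big)\tau_{k-1}^2
+Cs_k^{1/3}(D_k+\nu_k),\label{lag}\\
\|e^k\|+\beta_k\|r^k\|&\le C\big(G+\tau_{k-1}+s_k\|v^k\|+\nu_k\big).\label{er}
\end{align}
\end{lemma}

\begin{proof}
The dual update and \eqref{yopt} give
\[
c^k=(1-\beta_k^{-1})c^{k-1}+\beta_k^{-1}(m^{k-1}+s_kv^k).
\]
Apply Lemma~\ref{lem:psi} to this convex combination and to
$m^k=(1-\alpha_k)m^{k-1}+\alpha_k\nabla h(\xi^k)$. We obtain
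\begin{align*}
\tau_k'&\le(1-\alpha_k)\tau_{k-1}'+L(\|v^k\|+\nu_k),\\
\tau_k''&\le(1-\beta_k^{-1})\tau_{k-1}''+\beta_k^{-1}\tau_{k-1}'
+(L+s_k^{1/3})\|v^k\|.
\end{align*}
Since $\alpha_k\ge\beta_k^{-1}$, it follows that
\[
\tau_k\le\Big(1-\frac1{2\beta_k}\Big)\tau_{k-1}+Cs_k^{1/3}(\|v^k\|+\nu_k),
\]
and \eqref{cvx} yields \eqref{lag}.

The definition of $\psi$ gives $\|e^k\|\le G+\tau_{k-1}+L(\|v^k\|+\nu_k)$, and
Lemma~\ref{lem:psi}(b) gives
\begin{equation}\label{cm}
\|c^{k-1}-m^{k-1}\|\le2G+\tau_{k-1}.
\end{equation}
Finally $\|r^k\|\le C\|B\T r^k\|$, because $r^k\in\im(B)$. So \eqref{er} follows
from \eqref{yopt}.
\end{proof}

We now introduce the kinetic energy and the Lyapunov sequence,
\[
d^k=s_kv^k-\alpha_ke^k,\qquad K_k=\frac{\|d^k\|^2}{2\alpha_ks_k},\qquad
\Phi_k=\mathcal L_k+K_k+s_k^{-1/2}\tau_k^2.
\]

\begin{lemma}\label{lem:desc}
There is a constant $\bar s$ such that, for $k\ge2$,
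\begin{equation}\label{desc}
\Phi_k\le\Phi_{k-1}-\tfrac14D_k-\|r^k\|^2+\mu_k+\varepsilon_k,
\end{equation}
where
$\varepsilon_k=C\big(s_k^{-5/4}(s_{k+1}-s_k)+\nu_k
+R_k^2\mathbf 1_{\{s_k<\bar s\}}\big)$.
On every sample path, $\sum_k\varepsilon_k<\infty$.
\end{lemma}

\begin{proof}
We omit the index $k$ from $s,\alpha,\beta,u,v,e$.

\emph{1. The Lagrangian.} Raising the penalty from $\beta_{k-1}$ to $\beta$ adds
at most $\frac12\|r^{k-1}\|^2$. Comparing $x^k$ with $x^{k-1}$ in the
$x$-subproblem shows that the $x$-update adds at most
$-\frac s2\|u\|^2+\frac\beta2\|Au\|^2$. By convexity of the augmented term and
\eqref{yopt}, the $y$-update adds at most
\[
h(y^k)-h(y^{k-1})-\ip{m^{k-1}}v-s\|v\|^2=N_k+\ip ev-s\|v\|^2.
\]
The dual update adds $\|r^k\|^2$. Hence
\begin{equation}\label{dL}
\mathcal L_k-\mathcal L_{k-1}\le-\tfrac12D_k+\tfrac\beta2\|Au\|^2+\ip ev+N_k
+\|r^k\|^2+\tfrac12\|r^{k-1}\|^2.
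\end{equation}

\emph{2. The kinetic energy.} Subtracting \eqref{yopt} at $k-1$ from
\eqref{yopt} at $k$ gives
\[
sv+\beta B\T Bv=d^{k-1}-B\T\zeta,\qquad
\zeta=(1+\beta-\beta_{k-1})r^{k-1}+\beta Au.
\]
Take the inner product with $v$ and use
\[
\ip{d^{k-1}}v\le\frac{\|d^{k-1}\|^2}{2s}+\frac s2\|v\|^2,\qquad
-\ip\zeta{Bv}-\beta\|Bv\|^2\le\frac{\|\zeta\|^2}{4\beta}.
\]
The result is
\[
\frac s2\|v\|^2\le\frac{\|d^{k-1}\|^2}{2s}+\frac2\beta\|r^{k-1}\|^2
+\frac\beta2\|Au\|^2.
\]
We have $K_k=\frac s{2\alpha}\|v\|^2-\ip ev+\frac\alpha{2s}\|e\|^2$. Since
$\alpha_ks_k$ is nondecreasing and $\alpha\beta\ge1$, we get
\begin{equation}\label{dK}
K_k-K_{k-1}\le-\ip ev+\frac\alpha{2s}\|e\|^2+2\|r^{k-1}\|^2
+\frac\beta{2\alpha}\|Au\|^2.
\end{equation}

\emph{3. The sum.} Add \eqref{dL}, \eqref{dK} and $s^{-1/2}$ times \eqref{lag},
using $s^{-1/2}\le s_{k-1}^{-1/2}$. The terms $\ip ev$ cancel. Put
$Q_k=\|e\|^2+\beta^2\|r^k\|^2$, and note that
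\[
\beta/\alpha=s^{11/12},\qquad \beta^{-2}\le\alpha/s=s^{-5/4},\qquad
\|r^{k-1}\|^2\le2\|r^k\|^2+CD_k/s.
\]
With Lemma~\ref{lem:noise}, we obtain
\begin{align*}
\Phi_k-\Phi_{k-1}\le{}&-\tfrac12D_k-\|r^k\|^2-\tfrac12s^{-7/6}\tau_{k-1}^2
+\mu_k+C\nu_k\\
&+\big[Cs^{-1/12}D_k+7s^{-5/4}Q_k\big].
\end{align*}
If $Q_k\le1$, then $Q_k\le s_{k+1}-s_k$ by \eqref{clock}. Otherwise
$s_{k+1}-s_k=1$, and we use \eqref{er}. In both cases
\[
Q_k\le C\big(s_{k+1}-s_k+\tau_{k-1}^2+sD_k\big).
\]
Since $5/4>7/6$, there is $\bar s$ such that for $s\ge\bar s$ the bracket is at
most
\[
\tfrac14D_k+\tfrac12s^{-7/6}\tau_{k-1}^2+Cs^{-5/4}(s_{k+1}-s_k).
\]
For $s<\bar s$ the bracket is at most $CR_k^2$. This proves \eqref{desc}.

\emph{4. Summability.} As $s_{k+1}\le2s_k$, the first terms of the
$\varepsilon_k$ sum to at most $C\int_1^\infty s^{-5/4}ds$. By \eqref{clock},
for any threshold $\bar s$, the sum of $\min\{1,R_k^2\}$ over the indices with
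$s_k<\bar s$ is finite. Only finitely many of these indices have $R_k>1$, so the
corresponding sum of $R_k^2$ is finite too.
\end{proof}

\begin{lemma}\label{lem:low}
For $k\ge1$,
\begin{equation}\label{comp}
\Big|\mathcal L_k-F_k-\tfrac{\beta_k}2\|r^k\|^2\Big|
\le C(G+\tau_k)\|r^k\|+C\|r^k\|^2.
\end{equation}
On every sample path, $\{\Phi_k\}$ is bounded below.
\end{lemma}

\begin{proof}
Since $r^k=B(y^k-\hat y^k)$, we have
$\ip{\gamma^k}{r^k}=\ip{c^k}{\hat y^k-y^k}$. So the left side of \eqref{comp}
equals $|h(\hat y^k)-h(y^k)-\ip{c^k}{\hat y^k-y^k}|$, and
Lemma~\ref{lem:psi}(c) applies. Young's inequality then gives
\[
\Phi_k\ge F_k-1+\big(\tfrac12s_k^{2/3}-Cs_k^{1/2}\big)\|r^k\|^2.
\]
The values $F_k$ are bounded below by feasibility. The last term is nonnegative
once $s_k$ exceeds a constant. At the other indices it is at least $-CR_k^2$,
which is bounded there by Step~4 above.
\end{proof}

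The next two lemmas are needed only for Theorem~\ref{thm3}. They use the
following standard facts, for which see \cite{BCR,vdD}.
\begin{itemize}
\item A semialgebraic set-valued map with nonempty values has a semialgebraic
selection.
\item A semialgebraic function of one variable is $C^1$ and monotone between
finitely many break points. Their number is uniformly bounded in a semialgebraic
family.
\item Such a function has a convergent Puiseux expansion at $0^+$. If it is
bounded, its derivative is therefore $O(t^{-\theta})$ for some $\theta<1$. If it
is positive, it exceeds some power of $t$ near $0$.
\end{itemize}

\begin{lemma}\label{lem:chain}
Let $f$ be semialgebraic, and let $\Gamma_f$ be the closure of
$\{(x,f(x),a):a\in\partial f(x)\}$. Every semialgebraic $C^1$ curve
$(x(t),\phi(t),a(t))$ in $\Gamma_f$ satisfies $\phi'=\ip a{x'}$.
\end{lemma}

\begin{proof}
Work on a compact interval. Select $(x_\eta(t),\phi_\eta(t),a_\eta(t))$,
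semialgebraically in $t$ and $\eta\in(0,1)$, within distance $\eta$ of
$(x(t),\phi(t),a(t))$, with $\phi_\eta=f(x_\eta)$ and
$a_\eta\in\partial f(x_\eta)$. For each $\eta$, all coordinates are $C^1$ and
monotone between $O(1)$ break points. On these pieces, the regular subgradient
inequality on both sides of $t$ gives $\phi_\eta'=\ip{a_\eta}{x_\eta'}$.

Fix $t_1<t_2$ and consider $\phi_\eta-\ip{a(t_1)}{x_\eta}$ on $[t_1,t_2]$. Its
jumps are $O(\eta)$. On each piece its derivative is
$\ip{a_\eta-a(t_1)}{x_\eta'}$. Both $\|a_\eta-a(t_1)\|$ and, by monotonicity,
the length of $x_\eta$ on the piece are $O(t_2-t_1+\eta)$. Summing over the
pieces and letting $\eta\to0$ gives
\[
\phi(t_2)-\phi(t_1)-\ip{a(t_1)}{x(t_2)-x(t_1)}=O\big((t_2-t_1)^2\big).
\]
Divide by $t_2-t_1$ and let $t_2\to t_1$.
\end{proof}

The KL inequality survives a polynomially small Goldstein enlargement.

\begin{lemma}\label{lem:KL}
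Let $f$ and $h$ be semialgebraic, with $h$ locally Lipschitz, and let
$\im(A)\subset\im(B)$. Fix a closed ball and $\bar F\in\R$. There are
$\theta\in(0,1)$, $\ell\ge1$ and $t_0>0$ such that every feasible $(x,y)$ in the
ball with $t=f(x)+h(y)-\bar F\in(0,t_0)$ satisfies
\[
\Res_{t^\ell}(x,y)\ge t^\theta.
\]
\end{lemma}

\begin{proof}
Let $E(t,\delta)$ be the infimum of $\Res_\delta$ over the feasible points of
the ball with value $\bar F+t$, truncated above at $1$. It is nonincreasing in
$\delta$, and it is semialgebraic by Carath\'eodory's theorem. Put
$E_0(t)=\lim_{\delta\downarrow0}E(t,\delta)$. We claim that $E_0(t)>t^\theta$
for some rational $\theta\in(0,1)$ and all small $t>0$.

Either $E_0(t)=1$ for all small $t$, and the claim is clear, or $E_0(t)<1$ for
all small $t$. In the second case fix $t$ and take near-minimizers
$(x,y,a,b,\lambda)$ as $\delta\to0$. The vectors $b$ are bounded. By the range
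condition we may project $\lambda$ onto $\im(B)$, and then $\lambda$ and $a$ are
bounded too. A limit consists of a feasible $(x,y)$ in the ball and vectors with
\[
(x,\bar F+t-h(y),a)\in\Gamma_f,\qquad b\in\partial^\circ h(y),\qquad
\|a+A\T\lambda\|+\|b+B\T\lambda\|=E_0(t).
\]
By Carath\'eodory's theorem, $b$ is a convex combination of a fixed number of
vectors $b_i$ with $(y,h(y),b_i)\in\Gamma_h$. Select all these objects
semialgebraically in $t$. They are $C^1$ for small $t$. Lemma~\ref{lem:chain},
applied to $h$ and to $f$, gives $(h\circ y)'=\ip b{y'}$ and
$1-(h\circ y)'=\ip a{x'}$. Since $Ax'+By'=0$,
\[
1=\ip{a+A\T\lambda}{x'}+\ip{b+B\T\lambda}{y'}\le E_0(t)\,\|(x',y')\|.
\]
The curve $(x,y)$ is bounded, so $\|(x',y')\|=O(t^{-\theta'})$ for some
$\theta'\in[0,1)$. Any rational $\theta\in(\theta',1)$ proves the claim.

The semialgebraic function $t\mapsto\sup\{\delta\le1:E(t,\delta)\ge t^\theta\}$
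is thus positive for small $t$. It exceeds $t^\ell$ near $0$ for some
$\ell\ge1$, and monotonicity in $\delta$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

\emph{1. Summability.} Let $M_k=\sum_{j=2}^k\mu_j$. Its predictable quadratic
variation satisfies $\langle M\rangle_k\le C\sum_{j\le k}D_j$. Almost surely, a
martingale with square-integrable terms converges on
$\{\langle M\rangle_\infty<\infty\}$, and satisfies $M_k=o(\langle M\rangle_k)$
on the complement \cite[Sections 12.13--12.14]{Wil}. Lemmas~\ref{lem:desc}
and~\ref{lem:low} give
\[
\sum_{j=2}^k\big(\tfrac14D_j+\|r^j\|^2\big)\le O(1)+M_k,
\]
which excludes the second alternative. So, almost surely, $M_k$ converges and
$\sum_k(D_k+\|r^k\|^2)<\infty$. This is the first assertion. The sequence
$\Phi_k-M_k-\sum_{j\le k}\varepsilon_j$ is nonincreasing and bounded below, so
$\Phi_k$ converges to a finite limit $F_\infty$. It remains to show that
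$\mathcal L_k$ and $F_k$ have the same limit.

\emph{2. The case of bounded $s_k$.} Here $\sum_kR_k^2<\infty$ by \eqref{clock},
so $K_k\to0$ and $r^k\to0$. Also $\tau_k\to0$ by \eqref{lag}. Now use
\eqref{comp}.

\emph{3. The case $s_k\to\infty$.} Dividing \eqref{lag} by $s_k^{1/3}$ and
summing gives $\tau_k=O(s_k^{1/6})$. Put $S_k=\beta_k\|r^k\|^2$. By \eqref{er},
\begin{equation}\label{good}
s_k\|v^k\|\le s_k^{1/6}\quad\Longrightarrow\quad S_k=O(s_k^{-1/3}).
\end{equation}
The premise holds infinitely often, since otherwise $D_k\ge1/s_k$ for all large
$k$. When it fails, \eqref{er} gives $\beta_k\|r^k\|=O(s_k\|v^k\|)$, and
\[
S_k-S_{k-1}\le\|r^{k-1}\|^2+2\beta_k\ip{r^k}{r^k-r^{k-1}}
\le\|r^{k-1}\|^2+O(D_k).
\]
The right side is summable. Summing from the most recent index at which the
premise holds shows that $S_k\to0$. In particular, $\|r^k\|=O(s_k^{-1/3})$.

Now \eqref{yopt} and \eqref{cm} give $s_k\|v^k\|=O(s_k^{1/3})$, and \eqref{er}
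gives $\|e^k\|=O(s_k^{1/3})$. Thus $K_k=O(s_k^{2/3-3/4})$. Together with
\eqref{comp}, this yields
\begin{equation}\label{close}
\Phi_k=\mathcal L_k+O(s_k^{-1/12}),\qquad
\mathcal L_k=F_k+\tfrac12S_k+O(s_k^{-1/6}),
\end{equation}
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

\emph{1. A residual bound.} The $x$-update gives
\[
a^k=-A\T(\gamma^{k-1}+\beta_kr^{k-1})-s_ku^k\in\partial f(x^k).
\]
With $\lambda^k=\gamma^{k-1}+\beta_kr^k$, this and \eqref{yopt} imply
\begin{equation}\label{opt}
\|a^k+A\T\lambda^k\|+\|m^{k-1}+B\T\lambda^k\|\le Cs_k\|z^k-z^{k-1}\|.
\end{equation}
If $s_k$ is bounded, take $j(k)=k$ and
$\delta_k=\|\xi^k-\hat y^k\|+\nu_k\to0$. Then
$m^{k-1}+e^k\in\partial_{\delta_k}h(\hat y^k)$, so
$\Res_{\delta_k}(x^k,\hat y^k)\le CR_k\to0$.

Suppose that $s_k\to\infty$. Write $m^k$ as the convex combination
$\sum_{i\le k}\pi_{ki}\nabla h(\xi^i)$ given by its recursion, and let
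$\rho_k=\sum_i\pi_{ki}\|\xi^i-y^k\|$. Then
$\rho_k\le(1-\alpha_k)\rho_{k-1}+\|v^k\|+\nu_k$. By \eqref{cvx} and
$(1-\alpha_k)s_k^{3/4}\le s_k^{3/4}-1\le s_{k-1}^{3/4}$,
\[
s_k^{3/4}\rho_k^2\le s_{k-1}^{3/4}\rho_{k-1}^2+C(D_k+\nu_k).
\]
Hence $\rho_k=O(s_k^{-3/8})$, and
\[
\sum_i\pi_{k-1,i}\|\xi^i-\hat y^k\|\le\rho_{k-1}+\|v^k\|+\|B^+r^k\|
=O(s_k^{-1/3}).
\]
Considering separately $\|\xi-y\|\le\delta$ and $\|\xi-y\|>\delta$, we see from
\eqref{LG} that
\[
\dist(\nabla h(\xi),\partial_\delta h(y))\le(L+G/\delta)\|\xi-y\|.
\]
Take $\delta_k=s_k^{-1/6}$. The distance to a convex set is convex, so $m^{k-1}$
lies within $O(s_k^{-1/6})$ of $\partial_{\delta_k}h(\hat y^k)$. By \eqref{opt},
\begin{equation}\label{res}
\Res_{\delta_k}(x^k,\hat y^k)\le Cs_k\|z^k-z^{k-1}\|+O(s_k^{-1/6}).
\end{equation}

\emph{2. A nearby index when $s_k\to\infty$.} Put $T_k=\sum_{i\ge k}D_i$ and
$\eta_k=\sqrt{T_k}+1/k\to0$. Let $j(k)$ be the first $j\ge k$ with
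$s_j\|z^j-z^{j-1}\|\le\eta_k$. It exists because $\sum_j1/s_j=\infty$. For
$k\le i<j(k)$ we have $\|z^i-z^{i-1}\|\le D_i/\eta_k$. Hence
\[
\|z^{j(k)}-z^k\|\le T_k/\eta_k+\eta_k\le2\eta_k,
\]
and the residual at $j(k)$ tends to zero by \eqref{res}.

\emph{3. Cluster points.} Let $z^k\to(x^*,y^*)$ along a subsequence. In either
case, $(x^j,\hat y^j)$ with $j=j(k)$ has the same limit. The limit is feasible,
and $f(x^*)<\infty$ by lower semicontinuity and the convergence of $F_k$. There
are $a_j\in\partial f(x^j)$, $b_j\in\partial_{\delta_j}h(\hat y^j)$ and
$\lambda_j\in\im(B)$ such that $a_j+A\T\lambda_j\to0$ and
$b_j+B\T\lambda_j\to0$. The $b_j$ are bounded, and hence so are the $\lambda_j$.
Any cluster point $\lambda$ of the latter satisfies
$-A\T\lambda\in\bar\partial f(x^*)$ and $-B\T\lambda\in\partial^\circ h(y^*)$.
\qed

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

Now $k\le s_k\le s_1k$. Write $P_k=s_k\|z^k-z^{k-1}\|$ and $t_k=F_k-F_\infty$,
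and keep $T_k=\sum_{i\ge k}D_i$.

\emph{1. The remaining descent.} The martingale $\sum_j\sqrt j\,\mu_j$ has
predictable quadratic variation at most $C\sum_jD_j$, so it converges almost
surely. Summation by parts gives $\sum_{j>k}\mu_j=O(k^{-1/2})$. Also
$\sum_{j>k}\varepsilon_j=O(k^{-1/4})$. Summing \eqref{desc} over the indices
beyond $k$, we get
\[
T_{k+1}\le4(\Phi_k-F_\infty)+O(k^{-1/4}).
\]
If $P_k\le1$, then $D_k\le1/k$ and \eqref{good} applies. By \eqref{close},
\begin{equation}\label{tail}
P_k\le1\quad\Longrightarrow\quad T_k\le4t_k+O(k^{-1/12}).
\end{equation}
Apply Lemma~\ref{lem:KL} with $\bar F=F_\infty$ and a ball containing all
$(x^k,\hat y^k)$. Put $\kappa=1/(13\ell)$, and split the large indices into two
classes.

\emph{2. Indices with $T_k\ge8k^{-\kappa}$.} We claim that $P_k\ge cT_k^\theta$
for some $c>0$ independent of $k$. This is clear if $P_k>1$, because $T_k\to0$.
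Otherwise \eqref{tail} and $\kappa<1/12$ give $t_k\ge T_k/8\ge k^{-\kappa}$.
Thus $\delta_k\le k^{-1/6}\le t_k^\ell$. Since $t_k\to0$, Lemma~\ref{lem:KL} and
\eqref{res} give
\[
t_k^\theta\le\Res_{\delta_k}(x^k,\hat y^k)\le CP_k+O(k^{-1/6}).
\]
The last term is $o(t_k^\theta)$, which proves the claim. Consequently,
\[
\|z^k-z^{k-1}\|=\frac{D_k}{P_k}\le\frac{T_k-T_{k+1}}{cT_k^\theta}
\le\frac{T_k^{1-\theta}-T_{k+1}^{1-\theta}}{c(1-\theta)},
\]
so the steps of this class have finite total length.

\emph{3. Indices with $T_k<8k^{-\kappa}$.} Let $I_n$ be the set of these indices
in $[2^n,2^{n+1})$. If it is nonempty, then
$\sum_{k\in I_n}D_k\le T_{\min I_n}\le8\cdot2^{-\kappa n}$. By the
Cauchy--Schwarz inequality,
\[
\sum_{k\in I_n}\|z^k-z^{k-1}\|
\le\Big(\sum_{k\in I_n}\frac1{s_k}\Big)^{1/2}
\Big(\sum_{k\in I_n}D_k\Big)^{1/2}\le\sqrt8\;2^{-\kappa n/2}.
\]
This is summable in $n$. Hence $\{z^k\}$ has finite length, and its limit is a
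KKT point by Theorem~\ref{thm2}. \qed

\subsection{Proof of Corollary \ref{cor:smooth}}\label{pf4}

We may take $G=0$. Then \eqref{er} gives
$R_j^2\le C(\tau_{j-1}^2+s_j(D_j+\nu_j))$. Suppose that $s_j\to\infty$. For
large $j$ we have $\beta_j-\beta_{j-1}\le\frac14$, so multiplying \eqref{lag} by
$\beta_j$ gives
\[
\beta_j\tau_j^2\le\beta_{j-1}\tau_{j-1}^2-\tfrac14\tau_{j-1}^2+Cs_j(D_j+\nu_j).
\]
For large $k$ and all $n\ge k$, the adaptive schedule therefore satisfies
\[
s_{n+1}-s_k\le\sum_{j=k}^nR_j^2
\le C\beta_{k-1}\tau_{k-1}^2+Cs_n\sum_{j\ge k}(D_j+\nu_j).
\]
Fix $k$ so large that the coefficient of $s_n$ is at most $\frac12$. Then $s_n$
is bounded, a contradiction.

So $s_k$ is bounded and $\sum_kR_k^2<\infty$. The vector
\[
\big(a^k+A\T(\lambda^k+r^k),\ \nabla h(y^k)+B\T(\lambda^k+r^k),\ r^k\big)
\]
belongs to $\partial L_{\beta_k}(x^k,y^k,\gamma^k)$. Its norm is at most
$C(R_k+\nu_k)$, by \eqref{opt} and
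$\|\nabla h(y^k)-m^{k-1}\|\le\|e^k\|+L(\|v^k\|+\nu_k)$. \qed

\subsection{Proof of Corollary \ref{cor:local}}\label{pf5}

Let $\Omega_n$ be the event that $\xi^0$ and all $y^k,\hat y^k$ have norm at
most $n$. The events $\Omega_n$ cover the event that $\{z^k\}$ is bounded. On
the open ball of radius $n+2$, condition \eqref{LG} holds with $L=0$ and some
$G$. Restrict the supremum defining $\psi$ to this ball. Then
Lemma~\ref{lem:psi} holds for points and segments inside it. Multiply $\mu_k$ by
the indicator of the $\mathcal F_{k-1}$-measurable event
$\{\|y^{k-1}\|\le n,\ \|y^k\|\le n\}$. The products are martingale differences
with the bound of Lemma~\ref{lem:noise}, and they equal $\mu_k$ on $\Omega_n$.
All other estimates are pathwise, and on $\Omega_n$ they use \eqref{LG} only
inside the ball. So the three proofs apply on each $\Omega_n$. \qed

\begin{thebibliography}{99}
\bibitem{LSG} Q. Liu, X. Shen and Y. Gu. Linearized ADMM for non-convex
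non-smooth optimization with convergence analysis. arXiv:1705.02502.
\bibitem{HLR} M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of
alternating direction method of multipliers for a family of nonconvex problems.
arXiv:1410.1390.
\bibitem{WYZ} Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in
nonconvex nonsmooth optimization. arXiv:1511.06324.
\bibitem{GMM} M. L. N. Gon\c calves, J. G. Melo and R. D. C. Monteiro.
Convergence rate bounds for a proximal ADMM with over-relaxation stepsize
parameter for solving nonconvex linearly constrained problems. Preprint, 2017.
\bibitem{BN} R. I. Bo\c t and D.-K. Nguyen. The proximal alternating direction
method of multipliers in the nonconvex setting: convergence analysis and rates.
arXiv:1801.01994.
\bibitem{Yas} M. Yashtini. Convergence analysis of a proximal linearized ADMM
algorithm for nonconvex nonsmooth optimization. arXiv:2009.05361.
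\bibitem{SS} K. Sun and X. A. Sun. Dual descent ALM and ADMM. arXiv:2109.13214.
\bibitem{Yuan} G. Yuan. ADMM for nonconvex optimization under minimal continuity
assumption. arXiv:2405.03233.
\bibitem{LYCM} H. Lin, J. Yang, S. Chen and S. Ma. Fixed-parameter ADMM for
nonconvex nonsmooth optimization. arXiv:2612.33172.
\bibitem{AS} F. Atenas and M. Solodov. Splitting methods for nonconvex
optimization in the absence of smoothness and weak convexity. arXiv:2611.35197.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic
subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20,
2020.
\bibitem{Rus} A. Ruszczy\'nski. Convergence of a stochastic subgradient method
with averaging for nonsmooth nonconvex constrained optimization.
\emph{Optim. Lett.} 14, 2020.
\bibitem{DD} A. Daniilidis and D. Drusvyatskiy. Pathological subgradient
dynamics. \emph{SIAM J. Optim.} 30, 2020.
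\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in
o-minimal structures. Preprint, 2025.
\bibitem{ZLJSJ} J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions.
\emph{ICML}, 2020.
\bibitem{CMO} A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic
non-smooth non-convex optimization through online-to-non-convex conversion.
arXiv:2302.03775.
\bibitem{ZC} Q. Zhang and A. Cutkosky. Random scaling and momentum for
non-smooth non-convex optimization. arXiv:2405.09742.
\bibitem{LTY} M. Li, T. Tsuchiya and K. Yamanishi. Composite
online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328.
\bibitem{BK} G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth
nonconvex stochastic optimization with constraints. arXiv:2610.13787.
\bibitem{Any} A parameter-free anytime algorithm for Goldstein stationarity.
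arXiv:2612.10233.
\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for
online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12,
2011.
\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal
structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke
subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18, 2007.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent
methods for semi-algebraic and tame problems. \emph{Math. Program.} 137, 2013.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.
\bibitem{Wil} D. Williams. \emph{Probability with Martingales}. Cambridge
University Press, 1991.
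\end{thebibliography}
\end{document}
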